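# Uniformly Distributed Polling Directions Make Direct Search Polynomial in the Dimension, at Fixed Accuracy, on Lipschitz Problems with Black-Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Dyke and Asaki conjectured that uniformly distributed poll directions help a direct search in high dimensions and near constraint boundaries. We prove a quantitative form of this conjecture for a mesh-free variant of their QrMads algorithm. The variant uses Gaussian steps, starts from a randomly perturbed interior point, and accepts the first feasible improving trial point. It halves the step size after a failure and occasionally doubles it, up to a cap, after a success. The objective is any Lipschitz function that is bounded below, and the feasible set is any closed set known through a membership test. To reach stationarity at radius $\delta$ and relative tolerance $\theta$, a poll of $\exp(O(\theta^{-6}\log(1/\theta)))$ directions suffices in every dimension $n$. At fixed accuracy and initial gap, the expected number of evaluations is then $O(n\log n)$. With Householder directions generated from random points of the cube, exponentially many evaluations are needed on a convex problem, under every step size rule.

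**Keywords** Direct search · Derivative-free optimization · Black-box constraints · Worst-case complexity · Entropy

## 1 Introduction

The Mesh Adaptive Direct Search (Mads) algorithms of Audet and Dennis [1] minimize a nonsmooth function over a set that may be known only through a feasibility test. Their convergence theory asks that the poll directions be dense in the sphere, and it does not distinguish one dense sequence from another. In [3], Van Dyke and Asaki observed that the Householder directions of OrthoMads [2] gather near the coordinate axes as $n$ grows. They replaced them with uniformly distributed directions obtained by QR decomposition. On the strength of numerical tests, they conjectured that uniformity helps in high dimensions and keeps the search from stalling at a constraint boundary.

For smooth objectives, random directions are known to give complexity linear in $n$ [4], and the analysis extends to explicit linear constraints [5]. Those proofs bound the chance of a good direction from below at *every* nonstationary point. Without smoothness, this approach leads to exponential bounds. For example, the descent directions of $\|(x_1,\dots,x_{n-1})\|-x_n$ at the origin occupy at most a fraction $e^{-n/4}$ of the sphere. Accordingly, the recent bound of Palmieri, Rinaldi, and Shashaani [6] for unconstrained Lipschitz problems contains the factor $\varepsilon^{1-n}$ at tolerance $\varepsilon$. When successes are too rare, the step size can collapse at a nonstationary point [7, 8].

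Polynomial bounds are available for other kinds of methods. Randomized smoothing uses function values [9], or noisy comparisons from which value differences can be estimated [10], on unconstrained problems. Simulated annealing handles a membership test when the problem is convex [11]. Deterministic methods need exponentially many evaluations even without constraints [12, 13]. We know of no published bound polynomial in $n$ for an ordinary monotone poll on general Lipschitz problems, with or without constraints.

We prove such a bound here (Theorem 5.1). It holds for every Lipschitz objective that is bounded below on a closed feasible set, and its conclusion is a quantitative form of the stationarity condition of [1]. The required number of directions depends only on the tolerance $\theta$. At fixed accuracy and initial gap, the expected number of evaluations is $O(n\log n)$. A single QR basis with its negatives suffices at tolerance $(\log n)^{-1/7}$ when $n$ is large, so the tolerance guaranteed for the usual $2n$ directions *improves* with the dimension. In contrast, unrounded random Householder directions need $e^{\Omega(n)}$ evaluations on a problem with a linear objective (Theorem 6.1).

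The result has three limitations. First, the number of directions is exponential in a power of $1/\theta$, and the constants are not of practical size. Second, the algorithm is not literally QrMads. Its steps have random lengths and are not rounded to a mesh, its step size is capped, and it doubles the step size after only a fraction of the successes. Third, it needs a feasible starting point with enough room for a small random perturbation.

The proof shows that the search rarely visits points where polling is hard. If the incumbent is nonstationary and has a small success probability, then a successful step raises its differential entropy, up to terms that telescope. Entropy cannot grow quickly for long, so failures are rare. The telescoping term is suggested by the stationary law of the speedy walk of Kannan, Lovász, and Simonovits [14]. Bounding a drift by entropy through time reversal is in the spirit of the Carne–Varopoulos estimate [15].

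Section 2 defines stationarity and uniform polls. Section 3 develops the entropy estimates, and Sect. 4 applies them to polling. Section 5 gives the algorithm and the main theorem, and Sect. 6 treats Householder directions.

## 2 Polling and Approximate Stationarity

We consider
$$\min_{x\in\Omega}f(x),$$
where $n\ge2$, $\Omega\subset\mathbb R^n$ is closed, and $f:\Omega\to\mathbb R$ is $L$-Lipschitz and bounded below. Norms are Euclidean and $B(x,r)$ is a closed ball. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, $Z$ for an independent vector with law $\gamma$, and $\Phi$ for the normal distribution function. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 2.1** Let $\delta>0$ and $0<\theta\le1/4$. A point $x\in\Omega$ is *nonstationary* if there is a unit vector $e$ such that
$$y+tB(e,\theta)\subset\Omega\quad\text{and}\quad f(y+te)\le f(y)-\theta Lt$$
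for all $y\in\Omega$ with $\|y-x\|<\delta$ and all $0<t\le\delta$. Otherwise $x$ is *$(\delta,\theta)$-stationary*.

The first condition is the definition of a hypertangent direction [1] with explicit constants. Hence any limit of $(\delta,\theta)$-stationary points, as $\delta,\theta\to0$, has nonnegative Clarke derivative in every hypertangent direction. A point near which $\Omega$ admits no such cone counts as stationary, just as the condition of [1] is vacuous without hypertangents. If $\Omega=\mathbb R^n$, stationarity implies that some convex combination of Clarke subgradients in $B(x,2\delta)$ has norm at most $\theta L$, which is Goldstein's condition [16]. For convex problems, stationarity gives a global guarantee.

**Proposition 2.1** *Let $f$ and $\Omega$ be convex, let $\operatorname{diam}\Omega\le D$, and suppose $B(w,\delta+\theta D)\subset\Omega$. Then every $(\delta,\theta)$-stationary point $x$ satisfies $f(x)\le f(w)+L(2\delta+\theta D)$.*

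*Proof* Suppose the inequality fails. Then $r=\|w-x\|>2\delta$. Put $e=(w-x)/r$. For $y\in\Omega$ with $\|y-x\|<\delta$, we have $y+rB(e,\theta)\subset\Omega$ and $f(y+re)-f(y)\le-\theta LD\le-\theta Lr$. Convexity gives both conditions of Definition 2.1. □

A *poll* at $x$ with step size $s$ tests $x+s\xi_1,\dots,x+s\xi_m$ in order. It succeeds, and stops, at the first feasible point whose value is below $f(x)$. Each poll uses an independent copy of $(\xi_1,\dots,\xi_m)$.

**Definition 2.2** The poll is *uniform* if each $\xi_i$ has law $\gamma$ and, for every Borel set $S$ and integer $1\le t\le m$,
$$\mathbb P(\xi_1,\dots,\xi_t\notin S)\le\frac4{t\gamma(S)}.\tag1$$

Independent Gaussian vectors clearly qualify. To model QrMads, let $q_1,\dots,q_n$ be the columns of a Haar orthogonal matrix, such as the Q factor of a Gaussian matrix when R has positive diagonal. Let $r_1,\dots,r_n$ be independent copies of $\|Z\|$. We call $r_1q_1,\dots,r_nq_n,-r_1q_1,\dots,-r_nq_n$ a *QR block*.

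**Proposition 2.2** *The first $m$ vectors of a sequence of independent QR blocks form a uniform poll.*

*Proof* Each vector has law $\gamma$. Let $p=\gamma(S)$. The operator that averages a function on the sphere over equators has eigenvalues of modulus at most $1/(n-1)$ on nonconstant spherical harmonics (see [17]). Thus the indicators of $r_iq_i\in S$ and $r_jq_j\in S$, $i\ne j$, have covariance at most $p/(n-1)$.

Among the first $t$ vectors, some number $t'\ge t/2$ lie in the first halves of their blocks. The number of these that fall in $S$ has mean $t'p$ and variance at most $2t'p$. Chebyshev's inequality gives (1). □

All polls in Sects. 2–5 are uniform. Define
$$p_s(x):=\mathbb P\bigl(x+sZ\in\Omega,\ f(x+sZ)<f(x)\bigr),\qquad \psi_s(x):=-\log\bigl(p_s(x)+1/m\bigr).$$
Let $N$ be the number of points tested in a poll at $x$, so that $N=m$ after a failure. From (1) and $N\le m$, we obtain, for all real $t>0$,
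$$\mathbb P(N>t)\le16e^{\psi_s(x)}/t,\qquad\text{and hence}\qquad \mathbb E\bigl(\lceil\log N\rceil-\psi_s(x)\bigr)_+\le C.\tag2$$

## 3 Entropy of a Random Point

We write $h$ for differential entropy, $H$ for the entropy of a discrete variable, $I$ for mutual information, and $\mathrm{KL}$ for relative entropy. Besides the chain rule, convexity, and data processing [18], we use the following standard facts.

- **(F1)** If $\gamma(S)=\Phi(t)$, then $\gamma(S+B(0,r))\ge\Phi(t+r)$ and $\gamma(S+v)\ge\Phi(t-\|v\|)$. These follow from Gaussian isoperimetry [19] and the Neyman–Pearson lemma, respectively.
- **(F2)** If $\varphi$ is 1-Lipschitz, then $\varphi(Z)$ has variance at most one, and it exceeds its mean by more than $r$ with probability at most $e^{-r^2/2}$ [19].
- **(F3)** A law $\nu$ can be coupled with $\mathcal N(a,tI_n)$ at mean square distance at most $2t\,\mathrm{KL}(\nu\,\|\,\mathcal N(a,tI_n))$ [20].
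- **(F4)** If $\nu(S)=1$, then $\mathrm{KL}(\nu\|\gamma)\ge\int w\,d\nu-\log\int_Se^w\,d\gamma$ for every $\nu$-integrable $w$.
- **(F5)** An integer-valued variable $V$ has $H(V)\le C+\log(1+\mathbb E|V|)$.
- **(F6)** For $b\ge0$, $\Phi'(b)/(1+b)\le\Phi(-b)\le e^{-b^2/2}$.

Throughout Sects. 3 and 4, $X$ has finite second moment and finite differential entropy. For a jointly distributed vector $M$, set
$$c_s(X\to M):=\mathbb E\,\mathrm{KL}\bigl(\operatorname{law}(M\mid X)\,\big\|\,\mathcal N(X,\tfrac12s^2I_n)\bigr).$$
Expanding the Gaussian density shows that, when either cost is finite,
$$c_s(M\to X)-c_s(X\to M)=h(M)-h(X).\tag3$$

**Definition 3.1** The *holding cost* of $X$ at scale $s$ is
$$g_s(X):=\inf_M\bigl[c_s(X\to M)+c_s(M\to X)\bigr].$$

It measures how far two Gaussian half-steps must be biased in order to preserve the law of $X$. It is a form of the Donsker–Varadhan functional [21], and part (a) below is closely related to the positivity of the Sinkhorn divergence [22]. We write $g_s(X\mid\Lambda)$ for the holding cost of the conditional law of $X$, and
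$$J_t(X):=h(X+\sqrt t\,Z)-h(X).$$

**Proposition 3.1**

(a) *If $F=\mathbb E\,\mathrm{KL}(\operatorname{law}(Y\mid X)\,\|\,\mathcal N(X,s^2I_n))$ is finite, then*
$$g_s(X)+g_s(Y)\le h(Y)-h(X)+2F.$$

(b) *We have $g_s(X)\le J_{s^2/2}(X)\le2g_s(X)$, $g_{2s}(X)\le8g_s(X)$, and $J_{4s^2}(X)\le16g_s(X)$.*

(c) *If $\Lambda$ is discrete, then $\mathbb E\,g_s(X\mid\Lambda)\le g_s(X)+H(\Lambda)$.*

(d) *If $\varphi$ is 1-Lipschitz and $\mathcal U$ is a finite subset of $\{2s,s,s/2,\dots\}$, then*
$$\sum_{u\in\mathcal U}\frac{\mathbb E[\varphi(X+uZ)-\varphi(X)]}{u}\le5\sqrt{|\mathcal U|\,g_s(X)}.$$

*Proof* By scaling, take $s=1$ and drop it from the notation.

(a) Let $M=(X+Y+Z)/2$. Given $X$ and $Y$, this has the law of the intermediate point of two unbiased half-steps. The chain rule and convexity therefore give $c(X\to M)+c(M\to Y)\le F$. By (3),
$$c(M\to X)+c(Y\to M)\le F+h(Y)-h(X).$$
Add the two inequalities.

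(b) The choice $M=X+Z/\sqrt2$ and (3) give $g\le J_{1/2}$. Conversely, take any $M$ of finite cost. By (F3), there is a vector $M_0$ with the law of $X+Z/\sqrt2$ such that $\mathbb E\|M-M_0\|^2\le c(X\to M)$. Given $(M,M_0)$, draw $X'$ from $\operatorname{law}(X\mid M)$.

For a law $\nu$ with mean $\bar\nu$, put $K(a)=\mathrm{KL}(\nu\|\mathcal N(a,I_n/2))$. Then $\|\bar\nu-a\|^2\le K(a)$ by (F3), so
$$K(a')=K(a)+2\langle a-a',\bar\nu-a\rangle+\|a-a'\|^2\le2K(a)+2\|a-a'\|^2.$$
Together with (3) and convexity, this yields
$$J_{1/2}(X)=h(M_0)-h(X')\le c(M_0\to X')\le2c(M\to X)+2c(X\to M).$$
Thus $J_{1/2}\le2g$. Since $J_t(X)=I(Z;X+\sqrt tZ)$, data processing shows that $J_t$ is subadditive in $t$. The remaining bounds follow.

(c) Take $M$ conditionally independent of $\Lambda$ given $X$. On average, conditioning on $\Lambda$ leaves $c(X\to M)$ unchanged and increases $c(M\to X)$ by $I(X;\Lambda\mid M)\le H(\Lambda)$.

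(d) Let $\rho_t$ be the density of $X+\sqrt tZ$, and let $\mathcal I(t)=\int\|\nabla\rho_t\|^2/\rho_t$. The heat equation gives
$$\frac d{dt}\int\varphi\rho_t=-\frac12\int\langle\nabla\varphi,\nabla\rho_t\rangle\le\frac12\sqrt{\mathcal I(t)}.$$
De Bruijn's identity $\frac d{dt}h(\rho_t)=\mathcal I(t)/2$ [18] and (b) give $\int_0^4\mathcal I\le2J_4\le32g$. The sum in (d) is at most $\frac12\int_0^4w\sqrt{\mathcal I}$, where $w(t)=\sum_{u\in\mathcal U}u^{-1}\mathbf 1_{\{t\le u^2\}}$. Finally,
$$\int w^2=\sum_{u,u'\in\mathcal U}\frac{\min(u,u')}{\max(u,u')}\le3|\mathcal U|,$$
and the Cauchy–Schwarz inequality completes the proof. □

## 4 Polling at a Nonstationary Point

Put $A:=\log(1/\theta)$. From now on we assume
$$\log m\ge C_0\,\theta^{-6}A,\qquad 0<\sigma\le\frac{\delta}{C_0(n+\log m)},\tag4$$
where $C_0$ is a sufficiently large absolute constant. The constants $C$ do not depend on $C_0$. In the proofs we normalize $L=1$.

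We first replace the problem near a nonstationary point by one that has the same descent direction everywhere.

**Proposition 4.1** *Let $x$ be nonstationary with direction $e$. There are 1-Lipschitz functions $\varphi_0,\varphi_1$ on $\mathbb R^n$ with*
$$\varphi_i(y+te)\le\varphi_i(y)-\theta t\qquad(y\in\mathbb R^n,\ t\ge0),\tag5$$
*such that $\{\varphi_1\le0\}$ agrees with $\Omega$ in $B(x,\delta/6)$, and $\varphi_0=f$ on $\Omega\cap B(x,\delta/6)$.*

*Proof* Let $\Omega'=\Omega\cap B(x,\delta/6)$ and $\widetilde\Omega=\bigcup_{t\ge0}(\Omega'+tB(e,\theta))$. This set is closed. It agrees with $\Omega$ in $B(x,\delta/6)$, because its points in that ball have $t\le\delta$. Define
$$\varphi_1(z)=\theta\inf\{t\in\mathbb R:z+te\in\widetilde\Omega\},\qquad 
\varphi_0(z)=\inf_{y\in\Omega',\,t\ge0}\bigl[f(y)-\theta t+\|z-y-te\|\bigr].$$
Both functions are finite and satisfy (5), and $\varphi_0$ is 1-Lipschitz. The inclusion $\widetilde\Omega+tB(e,\theta)\subset\widetilde\Omega$ shows that $\varphi_1$ is 1-Lipschitz and that $\{\varphi_1\le0\}=\widetilde\Omega$.

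Let $z\in\Omega'$. Clearly $\varphi_0(z)\le f(z)$. For $t\le\delta$, the bracket is at least $f(y+te)+\|z-y-te\|\ge f(z)$. For $t>\delta$, it is at least $f(y)+3\delta/4-\delta/3\ge f(z)$. □

We call the minimization of $\varphi_0$ on $\{\varphi_1\le0\}$ the *model problem* at $x$, and we denote its success probabilities by $\tilde p_s$. For $s\le2\sigma$, (4) and (F2) give $\mathbb P(s\|Z\|>\delta/12)\le m^{-2}$. Therefore
$$|p_s(y)-\tilde p_s(y)|\le m^{-2}\qquad\text{for }y\in\Omega\cap B(x,\delta/12).\tag6$$
We call $X$ *localized* if it lies almost surely in $\Omega\cap B(x,\delta/12)$ for one fixed nonstationary point $x$.

**Proposition 4.2** *Suppose $X$ is almost surely nonstationary and $s\le2\sigma$. There is a vector $U$, obtained by adding independent noise to $X$, such that $X$ is localized conditionally on $U$ and*
$$\mathbb E\,g_s(X\mid U)\le(1+\theta^2/8)\,g_s(X)+2.$$

*Proof* Let $Z'$ be a standard Gaussian vector conditioned on $\|Z'\|^2\le2n$. Put $U=X+\rho Z'$, where $\rho=\delta/(24\sqrt{2n})$. Given $U$, the point $X$ lies in $B(U,\delta/24)$, so it is localized.

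As in Proposition 3.1(c), conditioning on $U$ increases the cost of a given $M$ by
$$I(X;U\mid M)\le\mathbb E\,\mathrm{KL}\bigl(\operatorname{law}(U\mid X)\,\|\,\mathcal N(M,\rho^2I_n)\bigr)\le\log2+\frac{\mathbb E\|X-M\|^2}{2\rho^2}.$$
By (F3), $\mathbb E\|X-M\|^2\le s^2(n+2c_s(X\to M))$. By (4), $ns^2/\rho^2\le1$ and $s^2/\rho^2\le\theta^2/8$. □

The next estimate is the central one. What matters is that the coefficient of $g_s$ is less than one.

**Proposition 4.3** *If $X$ is almost surely nonstationary and $s\le2\sigma$, then*
$$\mathbb E\,\psi_s(X)\le(1-\theta^2/8)\,g_s(X)+CA.$$

*Proof* By Proposition 4.2, it suffices to prove the bound with coefficient $1-\theta^2/4$ for localized $X$. We work in the model problem and rescale to $s=1$.

Write $\tilde p_1(y)=\Phi(-\beta(y))$ and $b=\beta(X)_+$. The variable $b$ is bounded, since by (5) every step in a fixed open cone around $e$ succeeds. From (6) and (F6),
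$$\psi_1(X)\le b^2/2+\log(1+b)+1.\tag7$$

Take $M$ with finite cost $c=c_1(X\to M)+c_1(M\to X)$, and define the label
$$\Lambda=\bigl(\lfloor\varphi_0(X)/\theta^2\rfloor,\ \lceil b\rceil\bigr).$$
Let $\bar\varphi(y)=\mathbb E\varphi_0(y+Z/\sqrt2)$. By (F2) and (F3), $\mathbb E|\varphi_0(X)-\bar\varphi(M)|\le1+\sqrt c$. Hence (F5) gives
$$H(\Lambda\mid M)\le CA+\log(1+\sqrt c)+\log(1+\mathbb Eb).\tag8$$
Let $X'$ be a conditionally independent copy of $X$ given $(M,\Lambda)$. The chain rule and data processing, applied to the passage from $X$ through $M$ to $X'$, give
$$\mathbb E\,\mathrm{KL}\bigl(\operatorname{law}(X'-X\mid X)\,\|\,\gamma\bigr)\le c+H(\Lambda\mid M).\tag9$$

We next bound the left side of (9) from below. Given $X$, let $S$ be the set of successful steps, so that $\gamma(S)=\Phi(-\beta(X))$. Since $X'$ is feasible and has the same label as $X$, the step $X'-X$ belongs to
$$S^+=\{z:\ \varphi_1(X+z)\le0,\ \varphi_0(X+z)<\varphi_0(X)+\theta^2\}.$$
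Put $\lambda=\theta(\lceil b\rceil+1)$. By (5) and the Lipschitz property,
$$S^++\lambda e+B(0,\theta^2\lceil b\rceil)\subset S.$$
It follows from (F1) and (F6) that $\gamma(S^++\lambda e)\le\exp(-(1+\theta^2)^2b^2/2)$, a bound that is trivial when $b=0$. Since $\lambda^2\le\theta^2(3b^2/2+12)$,
$$-\log\int_{S^+}e^{-\lambda\langle z,e\rangle}\,d\gamma(z)=-\frac{\lambda^2}2-\log\gamma(S^++\lambda e)\ge\Bigl(1+\frac{\theta^2}2\Bigr)\frac{b^2}2-1.$$
The number $\lambda$ is a function of $\Lambda$, and $X$ and $X'$ have the same law given $\Lambda$. Thus $\mathbb E[\lambda\langle X'-X,e\rangle]=0$. Applying (F4) conditionally on $X$, and then (8) and (9), we obtain
$$\Bigl(1+\frac{\theta^2}2\Bigr)\frac{\mathbb Eb^2}2\le c+CA+\log(1+\sqrt c)+\log(1+\mathbb Eb).$$
Use $\log(1+u)\le\theta^2u^2/100+CA$ on the logarithms here and in (7). This gives
$$\mathbb E\psi_1(X)\le\frac{(1+\theta^2/50)(1+\theta^2/100)}{1+\theta^2/2-\theta^2/50}\,c+CA\le(1-\theta^2/4)\,c+CA.$$
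Take the infimum over $M$. □

Polls at a single point may fail at many consecutive step sizes. The holding cost at one scale controls the total number of these failures.

**Proposition 4.4** *Suppose $X$ is almost surely nonstationary and $s\le\sigma$. Poll at $X$, beginning with step size $s$ or $2s$ and halving it after each failure. The number $\ell$ of failures before the first success satisfies*
$$\mathbb E\,\ell\le\frac{C\,(g_s(X)+1)}{\theta^2\log m}.$$

*Proof* By Proposition 4.2, we may assume that $X$ is localized. Call a step size $u$ *bad* if $p_u(X)\le m^{-1/2}$. At any other step size, a poll fails with probability at most $4m^{-1/2}$. The expected number of failures at step sizes that are not bad is therefore at most $8m^{-1/2}$.

Put $\lambda=\frac12\sqrt{\log m}$ and $d_i(u,y)=\mathbb E[\varphi_i(y+uZ)-\varphi_i(y)]/u$. Suppose both $d_i(u,y)$ are at most $\theta\lambda/2$. By (F2), there is a set of steps $z$ of Gaussian measure at least $1/2$ on which
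$$\frac{\varphi_i(y+uz)-\varphi_i(y)}{u}\le\frac{\theta\lambda}2+2<\theta\lambda\qquad(i=0,1).$$
By (5), translating this set by $\lambda e$ makes both increments negative. Hence $\tilde p_u(y)\ge\Phi(-\lambda)>2m^{-1/2}$ for feasible $y$. In view of (6), every bad $u$ has $d_i(u,X)>\theta\lambda/2$ for some $i$.

Fix an integer $R$ and put $\ell'=\min(\ell,R)$. Divide the bad step sizes among the first $\ell'$ polls into sets $\mathcal U_0$ and $\mathcal U_1$, according to the least such $i$. Let $\Lambda=(\mathcal U_0,\mathcal U_1)$ and $k=\mathbb E(|\mathcal U_0|+|\mathcal U_1|)$. The label $\Lambda$ is specified by a word of length $\ell'+1$ in three letters, so $H(\Lambda)\le C(1+\mathbb E\ell')$.

Apply Proposition 3.1(d) to each $\varphi_i$, conditionally on $\Lambda$. The Cauchy–Schwarz inequality and Proposition 3.1(c) then give
$$\frac{\theta\lambda}2\,k\le10\sqrt{k\,\bigl(g_s(X)+H(\Lambda)\bigr)}.$$
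Consequently,
$$\mathbb E\ell'\le k+8m^{-1/2}\le\frac{C\,(g_s(X)+1+\mathbb E\ell')}{\theta^2\log m}.$$
By (4), the term $\mathbb E\ell'$ on the right can be absorbed. Let $R\to\infty$. □

Finally, we show that a simple decrease is seldom very small.

**Proposition 4.5** *There is an absolute constant $c_*>0$ with the following property. At a nonstationary point $x$, a poll with step size $\sigma$ has probability at most $1/4$ of succeeding with a decrease smaller than*
$$\eta:=c_*\theta L\sigma/\sqrt{\log m}.$$

*Proof* Let $S$ be the set of $z$ for which $x+\sigma z$ succeeds in the model problem at $x$, and put $u=c_*/\sqrt{\log m}$. By (5), $S+ue\subset S$, and every step in $S+ue$ gives a decrease greater than $\eta$.

By (F6), $\Phi'(v)\le C\sqrt{\log m}\,(\Phi(v)+1/m)$ for all real $v$. Thus (F1) gives
$$\gamma\bigl(S\setminus(S+ue)\bigr)\le Cc_*\bigl(\tilde p_\sigma(x)+1/m\bigr).$$
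The model and the original problem agree outside a set of steps of measure $m^{-2}$. So, in the original problem, the successful steps with decrease below $\eta$ have measure at most $(Cc_*+1/m)e^{-\psi_\sigma(x)}$.

Apply (2) with $t=128e^{\psi_\sigma(x)}$, and take a union bound over the trial points of index at most $t$. The probability in question is at most $1/8+128(Cc_*+1/m)$, which is at most $1/4$ for small $c_*$. □

## 5 The Algorithm and Its Complexity

Figure 1 describes the algorithm. Like the implementation tested in [3], it polls opportunistically, requires only simple decrease, treats constraints by the extreme barrier, and has no Search step.

> **[0] Initialization.** Given $z\in\mathbb R^n$ and $\sigma>0$, draw from $\mathcal N(z,\sigma^2I_n)$ until a feasible point $x_0$ is found. Set $x\leftarrow x_0$, $s\leftarrow\sigma$, and $q\leftarrow\theta^2/128$.
>
> **[1] Poll.** Perform a uniform poll of $m$ directions at $x$ with step size $s$.
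>
> **[2] Updates.** If the poll succeeds, replace $x$ by the point found and, with probability $q$, set $s\leftarrow\min(2s,\sigma)$. If it fails, set $s\leftarrow s/2$. Go to [1].

**Fig. 1** Direct search with uniform polls

We assume that
$$\mathbb P(z+\sigma Z\in\Omega)\ge1/2.\tag{10}$$
This holds whenever $B(z,\sigma\sqrt{2n})\subset\Omega$, and hence, under (4), whenever $B(z,\delta/\sqrt n)\subset\Omega$.

Let $X_0=x_0,X_1,\dots$ be the successive distinct incumbents, and let $\tau$ be the first index at which $X_\tau$ is $(\delta,\theta)$-stationary. Let $s_j$ be the step size with which $X_j$ was found, with $s_0=\sigma$. Let $\ell_j$ be the number of failed polls at $X_j$. Denote by $\mathcal D_j$ the countable partition generated by $s_0,\dots,s_{j\wedge\tau}$ and $\tau\wedge(j+1)$, and put
$$h_j=h(X_{j\wedge\tau}\mid\mathcal D_j),\qquad G_j=\mathbb E\bigl[\mathbf 1_{\{j<\tau\}}\,g_{s_j}(X_j\mid\mathcal D_j)\bigr],\qquad\pi_j=\mathbb P(j<\tau).$$

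The following lemma says that a fixed fraction of the holding cost turns into entropy at each success.

**Lemma 5.1** *Under* (4) *and* (10), *these quantities are well defined and finite, and*
$$G_{j+1}\le(1-\theta^2/32)\,G_j+h_{j+1}-h_j+CA\pi_j.\tag{11}$$

*Proof* We argue by induction on $j$. The point $X_0$ has a bounded density and finite second moment. If $G_j$ is finite, then Proposition 4.4 shows that $\mathbf 1_{\{j<\tau\}}\ell_j$ has finite mean. So $X_{j+1}$ exists almost surely on $\{j<\tau\}$, and the stopped process has finite second moment at time $j+1$. This bounds $h_{j+1}$ from above. The estimate below then shows that $h_{j+1}$ and $G_{j+1}$ are finite.

Atoms of $\mathcal D_j$ on which $\tau\le j$ contribute nothing to (11). Condition on any other atom. Write $X=X_j$, $Y=X_{j+1}$, $s=s_j$, $s'=s_{j+1}$, $g=g_s(X)$, and $\bar\ell=\mathbb E\ell_j$. Let $V=\lceil\log N\rceil$, where $N$ is the number of points tested in the successful poll at $X$, and put $a=\mathbb EV$. By (F5),
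$$H(s')\le C(1+\bar\ell),\qquad H(V)\le C+\log(1+a).$$

First, we bound the cost of the step. Each step size is polled at most once at $X$. On the event $\{s'=u,\ V=k\}$, the point $Y$ is among the first $e^k$ trial points of the poll with step size $u$. Given $X$, the law of $Y$ restricted to this event is therefore at most $e^k\mathcal N(X,u^2I_n)$. By convexity,
$$\mathbb E\,\mathrm{KL}\bigl(\operatorname{law}(Y\mid X,s')\,\|\,\mathcal N(X,s'^2I_n)\bigr)\le a+H(s')+H(V).\tag{12}$$

Next, we bound the holding cost of $X$ from below. Summing the second inequality of (2) over the polls performed at $X$ gives $a\le\mathbb E\psi_{s'}(X)+C(1+\bar\ell)$. Proposition 4.3, applied conditionally on $s'$, then gives
$$\mathbb E\,g_{s'}(X\mid s')\ge a-C(\bar\ell+A).\tag{13}$$

Apply Proposition 3.1(a) conditionally on $s'$, and use (12), (13), and $h(X\mid s')\ge h(X)-H(s')$. The result is
$$\mathbb E\,g_{s'}(Y\mid s')\le h(Y\mid s')-h(X)+a+2\log(1+a)+C(\bar\ell+A).\tag{14}$$

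It remains to bound $a$ and $\bar\ell$ in terms of $g$. The successful poll tests no more points than the first poll at $X$, because a failed poll tests all $m$. The first poll has step size $2s$ with probability at most $q$, independently of $X$, and it otherwise has step size $s$. By (2), Proposition 4.3, and Proposition 3.1(b),
$$a\le(1-\theta^2/8)g+8qg+CA=(1-\theta^2/16)g+CA.$$
It follows that $2\log(1+a)\le\theta^2g/64+CA$. By Proposition 4.4 and (4), the term $C\bar\ell$ in (14) is at most $\theta^2(g+1)/64$. Hence
$$\mathbb E\,g_{s'}(Y\mid s')\le(1-\theta^2/32)g+h(Y\mid s')-h(X)+CA.$$

Revealing whether $Y$ is stationary lowers its entropy by at most $\log2$ and raises its average holding cost by at most $\log2$. Averaging over the atoms proves (11). □

We can now prove the main theorem.

**Theorem 5.1** *There are absolute constants $C_0$ and $C$ with the following property. Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be closed, and let $f:\Omega\to\mathbb R$ be $L$-Lipschitz and bounded below. Let $\delta>0$ and $0<\theta\le1/4$. Run the algorithm of Fig. 1 with*
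$$\log m\ge C_0\theta^{-6}\log(1/\theta),\qquad0<\sigma\le\frac{\delta}{C_0(n+\log m)},$$
*from a point $z$ satisfying* (10). *Put $\Delta=\mathbb Ef(x_0)-\inf_\Omega f$. Then the expected number of polls before the incumbent first becomes $(\delta,\theta)$-stationary is at most*
$$C\left(\frac{\Delta\sqrt{\log m}}{\theta L\sigma}+n\log(n+\log m)\right).$$

*Proof* Rescale so that $L=\sigma=1$, and put $W=n\log(n+\log m)$. Fix an integer $T\ge1$ and consider the polls performed at the points $X_j$ with $j<\tau\wedge T$. Let $P$ be their expected number, and let $F$ be the expected number that fail. Both are finite, and $P=F+\sum_{j<T}\pi_j$.

We first bound the available entropy. By (10), the density of $X_0$ is at most twice that of $\mathcal N(z,I_n)$. Hence $h_0\ge-C$, and Proposition 3.1(b) and (c) give $G_0\le Cn$. Since $\mathbb E\max_i\|\xi_i\|\le C\sqrt{n+\log m}$,
$$\mathbb E\|X_{T\wedge\tau}-z\|\le C(1+P)\sqrt{n+\log m}.$$
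A real variable $Y$ has $h(Y)\le1+\log(2\,\mathbb E|Y|)$. Summing over coordinates gives
$$h_T\le Cn\log(2+P)+CW\le P+CW.$$
Summing (11) over $j<T$ now yields $\sum_{j<T}G_j\le C\theta^{-2}(AP+W)$. By Proposition 4.4,
$$F\le\frac{C}{\theta^2\log m}\sum_{j<T}(G_j+\pi_j)\le\frac{C\,(AP+W)}{\theta^4\log m}.$$
Since $q=\theta^2/128$, taking $C_0$ large gives
$$2F/q\le P/4+W.\tag{15}$$

We next count the indices $j<\tau\wedge T$. Each one with $s_j<\sigma$ is followed by a doubling with probability $q$. The step size starts at its cap, so doublings never outnumber halvings. The expected number of these indices is thus at most $F/q$.

Each index $j\ge1$ with $s_j=\sigma$ comes from a successful poll with step size $\sigma$. In expectation, at most $\Delta/\eta$ of these polls decrease $f$ by $\eta$ or more. By Proposition 4.5, at most $P/4$ of them, in expectation, decrease it by less.

Combining these counts with (15), we obtain
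$$P\le F+\frac Fq+1+\frac\Delta\eta+\frac P4\le\frac P2+W+1+\frac\Delta\eta.$$
Thus $P\le2(W+1+\Delta/\eta)$ for every $T$, and monotone convergence completes the proof. □

Each poll tests at most $m$ points, and the initialization tests at most two on average. This gives the following bounds.

**Corollary 5.1** *In Theorem 5.1, take the largest permitted $\sigma$ and use QR blocks.*

(a) *With the smallest permitted $m$, the expected number of evaluations is at most*
$$\exp\bigl(C\theta^{-6}\log(1/\theta)\bigr)\;n\left(\frac{\Delta}{L\delta}+\log n\right).$$

(b) *For all sufficiently large $n$, one may take $m=2n$ and $\theta=(\log n)^{-1/7}$. The expected number of evaluations is then at most $Cn^2\log n\,(1+\Delta/(L\delta))$.*

*Here $C$ is an absolute constant that also absorbs $C_0$.*

*Note 5.1* The theorem bounds a hitting time, and the algorithm does not certify which incumbent is stationary. For convex problems this does not matter, since the bound of Proposition 2.1 then holds for all later incumbents.

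## 6 Comparison with Householder Directions

OrthoMads polls along the columns of a reflection
$$R(u)=I_n-2uu^T/\|u\|^2,$$
where $u$ is obtained by scaling and rounding a Halton point of $[-1,1]^n$. As we did for QrMads, we omit the rounding and use independent uniform samples. The resulting directions are almost surely dense in the sphere.

Let $n$ be even, and consider the orthonormal vectors
$$a=(1,\dots,1)/\sqrt n,\qquad b=(1,\dots,1,-1,\dots,-1)/\sqrt n.$$
The test problem is
$$f(x)=\langle2a+b,x\rangle,\qquad\Omega=\{x:\|x\|\le100,\ \langle a,x\rangle\ge-1\},\qquad\delta=1,\quad\theta=\tfrac1{25}.\tag{16}$$

**Theorem 6.1** *Let $u_1,\dots,u_K$ be independent and uniform on $[-1,1]^n$. Consider any method for* (16) *that starts in $B(0,1)$ and moves only to feasible points of lower value, by real multiples of columns of $R(u_1),\dots,R(u_K)$. However the columns and multiples are chosen, the probability that some incumbent is $(\delta,\theta)$-stationary is at most $5Ke^{-n/2560}$.*

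*Proof* By Hoeffding's inequality, outside an event of the stated probability, every $u=u_k$ satisfies
$$\|u\|^2\ge n/4,\qquad|\langle a,u\rangle|\le\sqrt n/16,\qquad|\langle2a+b,u\rangle|\le\sqrt n/16.$$
Let $d$ be the $i$th column of $R(u)$. Its inner products with $a$ and $2a+b$ then differ from the $i$th entries of those vectors by at most $1/(2\sqrt n)$. Hence
$$\sqrt n\,\langle a,d\rangle\in[\tfrac12,\tfrac32],\qquad\sqrt n\,\langle2a+b,d\rangle\in[\tfrac12,\tfrac72].$$
Every move that lowers $f$ by $t$ therefore lowers $\langle a,x\rangle$ by at least $t/7$. The latter quantity starts at no more than $1$ and stays at least $-1$. Thus all incumbents satisfy $f\ge-\sqrt5-14>-17$.

Now apply Proposition 2.1 with $w=10a-80b$, $D=200$, and $L=\sqrt5$. Since $B(w,9)\subset\Omega$, every $(\delta,\theta)$-stationary point has $f\le-60+10\sqrt5<-37$. □

On the same problem, with $z=0$, Corollary 5.1(a) gives $O(n\log n)$ expected evaluations with QR directions. The perturbed starting point lies in $B(0,1)$ except with probability at most $e^{-n}$. The exponential gap therefore remains when both methods use the same start and the same step size rule.

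## 7 Conclusions

Density of the poll directions supports the asymptotic theory of Mads, but their distribution can decide whether the cost at fixed accuracy is polynomial or exponential in the dimension. With uniform directions and a perturbed interior start, the algorithm of Fig. 1 reaches approximate stationarity on Lipschitz problems with black-box constraints, using a poll whose size does not depend on $n$. Random Householder directions can be held at a single linear constraint for an exponentially long time. For these mesh-free models, this proves the advantage conjectured in [3].

Three questions remain. We have not determined the best power of $1/\theta$ in (4). The proof uses infrequent doubling in Lemma 5.1, and we do not know whether the theorem holds when every success doubles the step size. Finally, the entropy estimates use Gaussian steps, so steps of fixed length rounded to a mesh would require a further argument.
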